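# The Approximation Threshold of Graph Center Diversity at Small and Large Walk Probabilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph center diversity (GCD) ranks $K$ nodes of a graph so that PageRank, teleporting to those nodes, has maximum entropy. Dubey, Chakrabarti and Bhattacharyya proved the underlying column selection problem NP-hard and left inference guarantees open. We study the least additive error achievable in polynomial time as a function of the walk probability $\alpha$, on directed graphs with $K$ part of the input. Assuming $\mathrm P\ne\mathrm{NP}$, this threshold is
$$\alpha\left(\log\tfrac1\alpha-2\log\log\tfrac1\alpha\right)+O(\alpha)\qquad\text{as }\alpha\to0 .$$
For every rational $\alpha\in(0,1)$ it lies between $\alpha\gamma$ and $\gamma$, where $\gamma\approx0.5734$ nats. The lower bounds hold on actual PageRank matrices with uniform attention over ranks. The upper bounds come from a deterministic algorithm that handles every nonincreasing attention profile, as well as KL divergence from PageRank to any positive relevance vector.

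**Categories and Subject Descriptors:** F.2.2 [Analysis of algorithms]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** diversity, PageRank, entropy, hardness of approximation

## 1. INTRODUCTION

A short result list must serve users with many different needs. GCD [6] models a user who picks one of the listed items, favoring the top ranks, and then browses along the edges of a similarity graph. After each item, she continues with probability $\alpha$ and otherwise returns to the list. A list is diverse if her visits have high entropy. *Inference* is the task of finding the most diverse list.

### 1.1 Prior art

Dubey *et al.* [6, Proposition 1] show that choosing $K$ columns of a stochastic matrix to maximize the entropy of their average is NP-hard. They use a greedy heuristic and name inference guarantees as future work. Their result leaves three matters open.

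- It concerns exact optimization only.
- Its matrix is built directly from a set system and is not a PageRank matrix.
- It says nothing about $\alpha$. Yet at $\alpha=0$ all lists have the same entropy, so the difficulty must depend on $\alpha$.

### 1.2 Our contributions

We strengthen that proposition to upper and lower bounds on the approximation threshold (Theorem 1). The bounds are within a constant factor of each other for all $\alpha$, and their ratio tends to 1 as $\alpha\to0$ and as $\alpha\to1$.

Two effects set the threshold. First, walks from different listed items can collide with each other. This gives hardness $\alpha\gamma$, with a Poisson constant of the kind familiar from coverage problems.

Second, a walk can land on another *listed item*, which already holds much more mass. This effect is specific to PageRank, and for small $\alpha$ it exceeds the first by an unbounded factor. Our main contribution is to determine it up to $O(\alpha)$, through a new reduction (Proposition 4) and a matching inequality (Proposition 6). We also give a rounding method that places distinct items at unequally weighted ranks (Proposition 7).

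Section 3 states the theorem, Section 4 proves hardness, and Section 5 gives the algorithm.

## 2. RELATED WORK

### 2.1 Diverse ranking with guarantees

GenDeR [10] attains a factor $1-1/e$ for a trade-off between relevance and similarity. Abboud *et al.* [1] give an approximation scheme for a discounted gain objective. Kleinberg *et al.* [11] obtain $1-1/e$ for calibrating rank-weighted mixtures under a class of overlap measures that excludes KL divergence. These ratios do not yield a constant additive error for entropy.

### 2.2 Poisson thresholds

Closest to our algorithm is the work of Makarychev and Sviridenko [12] on convex costs of linear forms. We use their relaxation and a special case of their decoupling inequality. For uniform attention, their method applied to $x\log x$ already yields error $\gamma+\varepsilon$.

Barman *et al.* [3] and Paccagnan and Gairing [14] prove tight Poisson ratios for concave coverage and congestion, using Feige's partition systems [8]. Faster algorithms for concave coverage appear in [7]. Our $\alpha\gamma$ lower bound adapts the partition system technique.

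These works do not exploit the heavy diagonal of a PageRank matrix. How much does that diagonal help?

## 3. TELEPORT SEARCH WITH ADDITIVE ERROR

We use the following notation. Inputs are rational and logarithms are natural.

- $C$ is a column-stochastic $N\times N$ matrix, and $M=(1-\alpha)(\mathbb I-\alpha C)^{-1}$.
- The column $M^i$ is the personalized PageRank vector of node $i$. It satisfies $M^i=(1-\alpha)\delta_i+\alpha\sum_jC_{ji}M^j$, where $\delta_i$ is the point mass at $i$. Hence $\sum_{j\ne i}M_{ji}\le\alpha$.
- A *profile* is a sequence $a_1\ge\dots\ge a_K>0$ with sum 1 and $K\le N$. We put $a_k=0$ for $k>K$.
- A *teleport* $r$ is a permutation of $(a_1,\dots,a_N)$. Nodes with $r_i>0$ are *chosen*.
- $H$ is entropy, and $\psi(x)=x\log x$ with $\psi(0)=0$.
- $P$ is a Poisson variable with mean 1, independent of everything else.

Given a positive distribution $b$, the cost of $r$ is
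$$g(r)=\mathrm{KL}(Mr,b)=\sum_j\psi((Mr)_j)+c^\top r,\qquad c_i=-\sum_jM_{ji}\log b_j .$$
The last expression defines $g$ on all nonnegative vectors. The *error* of a teleport is its cost minus the least cost of a teleport. For uniform $b$, this is its shortfall in entropy.

### 3.1 The main result

Let $\gamma=\mathbb E\psi(P)=0.5734\ldots$, and let $T=T(\alpha)>1$ solve
$$T^2e^T=4/\alpha .$$
As $\alpha\to0$, we have $T=\log\frac1\alpha-2\log\log\frac1\alpha+O(1)$.

**Theorem 1.** *Fix a rational $\alpha\in(0,1)$, and let $K$ be part of the input.*

*(a) For every $\varepsilon>0$, it is NP-hard to find a teleport with error at most*
$$\alpha\max\{\gamma,\;T-4\}-\varepsilon$$
*on a given directed graph, even when $a$ and $b$ are uniform.*

*(b) Given any $C$, profile $a$, positive $b$ and integer $L\ge6$, a deterministic algorithm finds a teleport with error at most*
$$\min\{\gamma,\;\alpha(T+3)\}+O(\log L/\sqrt L).$$
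*Its running time is $2^{O(L\log L)}$ times a polynomial in the input size. The implied constants are absolute.*

The *threshold* is the infimum of the errors achievable in deterministic polynomial time. Taking $L$ to be a large constant gives the claims in the abstract.

### 3.2 Entropy through exponentials

For $x\ge0$,
$$\psi(x)=\int_0^\infty\frac{e^{-ux}-1+x(1-e^{-u})}{u^2}\,du .$$
Indeed, both sides are continuous, vanish at 0 and 1, and have second derivative $1/x$. The integrand has absolute value at most $\min\{x^2+x,(1+x)/u^2\}$. So if $X,X'\ge0$ have equal means and finite variances, Fubini's theorem gives
$$\mathbb E\psi(X)-\mathbb E\psi(X')=\int_0^\infty\frac{\mathbb Ee^{-uX}-\mathbb Ee^{-uX'}}{u^2}\,du. \tag{1}$$

### 3.3 Overlap between columns

For a vector $y\ge0$ and an index with $y_i>0$, put
$$\kappa_i(y)=\sum_{j:M_{ji}>0}M_{ji}\log\frac{(My)_j}{y_iM_{ji}},\qquad \mathrm{ov}(y)=\sum_{i:y_i>0}y_i\kappa_i(y).$$
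Expanding the logarithm gives
$$\sum_j\psi((My)_j)=\mathrm{ov}(y)+\sum_i\psi(y_i)-\sum_iy_iH(M^i). \tag{2}$$
A *sink* is a node whose only outgoing edge is a self-loop.

**Proposition 2.**

*(i) $0\le\kappa_i(y)\le\log(\|y\|_1/y_i)$.*

*(ii) If $x\ge0$ is supported within the support of $y$, then $\mathrm{ov}(x)\le\sum_ix_i\kappa_i(y)$. If $x\le y$, this sum is at most $\mathrm{ov}(x)+\|y\|_1-\|x\|_1$.*

*(iii) Let $a$ and $b$ be uniform. If there are at least $K$ non-sinks and each has $H(M^i)>\log(eK)$, no optimal teleport chooses a sink.*

*Proof.* In (i), each logarithm is nonnegative, and the upper bound is Jensen's inequality. For (ii), write
$$\sum_ix_i\kappa_i(y)-\mathrm{ov}(x)=\sum_{i,j}x_iM_{ji}\log\frac{x_iM_{ji}/(Mx)_j}{y_iM_{ji}/(My)_j}.$$
This is a nonnegative combination of KL divergences. If $x\le y$, it is at most $\sum_j(Mx)_j\log\frac{(My)_j}{(Mx)_j}\le\|y\|_1-\|x\|_1$.

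For (iii), differentiating (2) gives $\partial\,\mathrm{ov}/\partial y_i=\kappa_i$. By (i), replacing a chosen sink with an unchosen non-sink $i$ raises $\mathrm{ov}$ by at most $\int_0^{1/K}\log(1/u)\,du=\log(eK)/K$. It lowers the last term of (2) by $H(M^i)/K$, which is larger. □

## 4. HARDNESS

Throughout this section $a$ and $b$ are uniform. Each reduction produces a computable gap between the optimal entropies of YES and NO instances. An algorithm with error smaller than the gap would distinguish them.

### 4.1 Label cover

An instance consists of a regular $h$-uniform hypergraph $(V,E)$ with $n=|V|$, and maps $\pi_{e,v}:\Sigma\to\Omega$ for $v\in e$. A labeling $\ell:V\to\Sigma$ gives each edge $e$ the $h$ *projections* $\pi_{e,v}(\ell(v))$.

We use the following fact [3, Proposition 3.2]. For all fixed $h\ge2$ and $\delta>0$, and a sufficiently large constant $|\Omega|$, it is NP-hard to distinguish these cases:

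- **YES:** Some labeling gives every edge $h$ equal projections.
- **NO:** Under every labeling, at most a $\delta$ fraction of edges have two equal projections.

### 4.2 Walks that collide with walks

**Proposition 3.** *For every $\varepsilon>0$, achieving error $\alpha\gamma-\varepsilon$ is NP-hard.*

*Proof.* Fix a small $\zeta>0$. Choose $h$ with $(1-1/h)^{hx}\ge e^{-x}-\zeta/3$ on $[0,1]$. Put $\theta=3h/\zeta$ and $\delta=\zeta/(3\theta^2)$.

Number the vertices within each edge by $1,\dots,h$, and let $\mathcal U=E\times[h]^\Omega$. The set $A_{v,\ell}$ consists of the pairs $(e,\xi)$ such that $v\in e$ and $\xi(\pi_{e,v}(\ell))$ is the number of $v$ in $e$. By regularity, $|A_{v,\ell}|=|\mathcal U|/n$.

Let $K=n$. Create $\sigma$ sinks for each element of $\mathcal U$. For each set, create a node that steps uniformly to the sinks of its elements. Take $\sigma$ polynomial in $K$ with $\alpha\log\sigma>\log(eK)$. By Proposition 2(iii), we need only consider teleports on set nodes.

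Let $Z$ count the chosen sets containing a uniformly random element. Then $\mathbb EZ=1$ and
$$H(Mr)=\text{const}-\alpha\,\mathbb E\psi(Z).$$
In the YES case the labeling gives a partition of $\mathcal U$, so $\mathbb E\psi(Z)=0$.

In the NO case, we claim that any $m\le n$ sets leave at least a fraction $e^{-m/n}-\zeta$ uncovered. Let $m_e$ count those of the sets whose vertex lies in $e$. Its mean is $hm/n\le h$. The edges fall into three classes.

- At most a $\zeta/3$ fraction have $m_e>\theta$.
- At most a $\theta^2\delta=\zeta/3$ fraction have $m_e\le\theta$ and two sets, at different vertices, with equal projections. This is because picking a random one of the selected labels at each vertex gives such an edge two equal projections with probability at least $\theta^{-2}$.
- On every other edge, the sets coincide or constrain different coordinates of $\xi$. They leave at least a $(1-1/h)^{m_e}$ fraction uncovered.

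Jensen's inequality and the choice of $h$ prove the claim.

Now keep each chosen set independently with probability $p=1-e^{-u}$. The expected uncovered fraction is $\mathbb Ee^{-uZ}$, so the claim and Jensen's inequality give $\mathbb Ee^{-uZ}\ge e^{-p}-\zeta$. Also $\mathbb Ee^{-uZ}\ge e^{-u}=1-p\ge e^{-p}-u^2$. Since $\mathbb Ee^{-uP}=e^{-p}$, equation (1) yields
$$\mathbb E\psi(Z)\ge\gamma-\int_0^\infty\frac{\min\{\zeta,u^2\}}{u^2}\,du=\gamma-2\sqrt\zeta .\qquad\square$$

### 4.3 Walks that collide with centers

The next graph has *sources*, whose walks step to *hubs*. In the YES case one can choose most hubs and steer the walks into the few unchosen ones. In the NO case such steering is not worthwhile.

**Proposition 4.** *For every integer $s\ge2$ and every $\varepsilon>0$, it is NP-hard to achieve error*
$$\alpha\left[\left(1-\frac1s\right)^2\log\frac{e}{\alpha s}-\log s\right]-\varepsilon,$$
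*provided this quantity is positive.*

*Proof.* Fix small rationals $\eta,\zeta>0$ and put $\beta=\alpha(1-\eta)$. Choose $h,\delta$ with $\sqrt{s/h}+\delta\le\zeta$, and an integer $t\ge1/(8\alpha\eta\zeta)$.

**The graph.** The hub set is $J=E\times[s]^\Omega\times[n^t]$, and $K=s|J|$. Let $\mu_{v,\ell}$ be the uniform distribution on hubs $(e,\xi,\cdot)$ with $v\in e$ and $\xi(\pi_{e,v}(\ell))=1$. The integers $\sigma,\sigma'$ are chosen below.

- Each hub steps uniformly to $\sigma$ private sinks. A hub and its sinks form a *cell*.
- Each tuple $\mathbf v\in V^t$ has a *pool* of $\sigma'$ sinks.
- Each pair $(\mathbf v,\boldsymbol\ell)\in V^t\times\Sigma^t$ has $K$ sources. With probability $\eta$, such a source steps uniformly into the pool of $\mathbf v$. Otherwise it steps to a hub drawn from $\frac1t\sum_{k=1}^t\mu_{v_k,\ell_k}$.

The hub columns of $M$ have disjoint supports and a common entropy $B=\alpha\log\sigma-\psi(\alpha)-\psi(1-\alpha)$. By concavity, source columns have entropy at least $\beta B$. We will ensure $\beta B>\log(eK)$, so optimal teleports avoid sinks.

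**The entropy of a teleport.** Suppose a fraction $x$ of the hubs is chosen, and let $D$ be the set of unchosen hubs. The chosen sources have total weight $m=1-x/s$.

Let $q$ be the average of their hub distributions, and let $\nu$ be the empirical distribution of their tuples $\mathbf v$. Put $\Delta=\log n^t-H(\nu)\ge0$ and $y_j=\beta mKq_j$. The mean of $y_j$ over $J$ is $\bar y(x)=\beta(s-x)$.

Cell $j$ receives mass $(\mathbf 1_{j\notin D}+y_j)/K$, distributed in proportion to $M^j$. Summing over sources, pools and cells gives
$$\begin{aligned}H(Mr)={}&(1-\alpha)m\log\frac K{1-\alpha}+\alpha\eta m\big(\log(n^t\sigma')-\Delta\big)-\psi(\alpha\eta m)\\&+\Big(\frac xs+\beta m\Big)(B+\log K)-\frac1s\,\mathbb E_{j\in J}\,\psi(\mathbf 1_{j\notin D}+y_j).\end{aligned}$$
Thus
$$sH(Mr)=c_0+c_1x-s\alpha\eta m\Delta-s\psi(\alpha\eta m)-\mathbb E_j\psi(\mathbf 1_{j\notin D}+y_j), \tag{3}$$
where $c_0,c_1$ do not depend on $r$, and
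$$c_1=(1-\beta)(B+\log K)-(1-\alpha)\log\frac K{1-\alpha}-\alpha\eta\log(n^t\sigma').$$

**Tuning the reward for hubs.** Put $x_0=1-1/s$, $\bar y_0=\bar y(x_0)$ and $\Gamma=\psi(1+\bar y(1))-\psi(\bar y(1))$. Define the affine function
$$F(x)=\Gamma x+\psi(\bar y_0)+\psi'(\bar y_0)\big(\bar y(x)-\bar y_0\big).$$
The convex function $\psi$ has increasing increments and lies above its tangents. Hence, for $x\in[0,1]$,
$$x\,\psi(1+\bar y(x))+(1-x)\,\psi(\bar y(x))\ge F(x). \tag{4}$$

The slope of $F$ is a constant. Take $\sigma$ polynomial in $K$, large enough that $\beta B>\log(eK)$ and that $c_1$ exceeds this slope when $\sigma'=\lceil1/\zeta\rceil$. The excess is $O(\log K)$, and each unit increase of $\sigma'$ lowers $c_1$ by less than $\alpha\zeta$. So we can compute a polynomially bounded $\sigma'$ that puts $c_1$ within $\zeta$ of the slope. The graph has polynomial size.

**YES case.** Let $\omega_e$ be the common projection on $e$, and take $D=\{(e,\xi,\cdot):\xi(\omega_e)=1\}$. Then $x=x_0$. The number of remaining ranks is a multiple of $n^t$. Divide them equally among the tuples $\mathbf v$, using sources that follow the labeling.

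Then $\Delta=0$, and by regularity $q$ is uniform on $D$. So $y_j=s\bar y_0$ on $D$ and $y_j=0$ elsewhere. Equation (3) gives
$$sH(Mr)\ge c_0+c_1x_0-\psi(\bar y_0)-\bar y_0\log s. \tag{5}$$

**NO case.** Consider any teleport that avoids sinks. Let $D_e(\xi)\in[0,1]$ be the fraction of the hubs $(e,\xi,\cdot)$ that lie in $D$, and put
$$\rho_{e,\omega}=\mathbb E_\xi[D_e\mid\xi(\omega)=1]-\mathbb E_\xi D_e .$$
This is the inner product of $D_e$ with $s\mathbf 1_{\xi(\omega)=1}-1$. These functions are orthogonal for different $\omega$ and have squared norm $s-1$. Bessel's inequality gives $\sum_\omega\rho_{e,\omega}^2\le s$, as in long code decoding [4, 9].

Let $\phi(v)=\max_\ell\mu_{v,\ell}(D)$, attained at $\ell(v)$. By regularity,
$$\mathbb E_v\phi(v)=1-x+\mathbb E_e\,\frac1h\sum_{v\in e}\rho_{e,\pi_{e,v}(\ell(v))}.$$
The inner average is always at most 1. When the projections are distinct, it is at most $\sqrt{s/h}$ by Cauchy–Schwarz. Therefore $\mathbb E_v\phi(v)\le1-x+\zeta$.

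Let $\bar\nu$ be the average of the $t$ marginals of $\nu$. Subadditivity and concavity of entropy give $\log n-H(\bar\nu)\le\Delta/t$. By Pinsker's inequality,
$$q(D)\le\mathbb E_{v\sim\bar\nu}\phi(v)\le1-x+\zeta+\sqrt{\Delta/(2t)}.$$

Bound each $\psi(\mathbf 1_{j\notin D}+y_j)$ below by its tangent at $y_j=\bar y=\bar y(x)$. Using (4) and $0\le\bar y\log(1+1/\bar y)\le1$, we obtain
$$\begin{aligned}\mathbb E_j\psi(\mathbf 1_{j\notin D}+y_j)&\ge F(x)-\bar y\log(1+1/\bar y)\,\big(q(D)-(1-x)\big)\\&\ge F(x)-\zeta-\sqrt{\Delta/(2t)}.\end{aligned}$$
Substitute this into (3), along with three further bounds:

- $\sqrt{\Delta/(2t)}-s\alpha\eta m\Delta\le1/(8t\alpha\eta)\le\zeta$, because $sm\ge1$.
- $c_1x-F(x)\le c_1x_0-F(x_0)+\zeta$, by the choice of $\sigma'$.
- $-\psi(\alpha\eta m)\le\sqrt\eta$.

The result is
$$sH(Mr)\le c_0+c_1x_0-\Gamma x_0-\psi(\bar y_0)+3\zeta+s\sqrt\eta. \tag{6}$$

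**The gap.** Since $\psi(1+y)\ge y$, we have $\Gamma\ge\beta(s-1)\log\frac e{\beta s}$. Also $\bar y_0\le\beta s$. By (5) and (6), the optimal entropies in the two cases differ by at least
$$\beta\left[\left(1-\frac1s\right)^2\log\frac e{\beta s}-\log s\right]-3\zeta-\sqrt\eta .$$
Taking $\eta$ and $\zeta$ small completes the proof. □

*Proof of Theorem 1(a).* By Proposition 3, only the bound $\alpha(T-4)$ for $T>4$ remains. Take $s=\lceil T\rceil\le5T/4$, and put
$$W=\log\frac e{\alpha s}=T+1-\log4+2\log T-\log s .$$
Then $W-\log s\ge T+1-\log4-2\log\frac54>T-1$. Also $0<W\le T+\log T$, so $2W/s<3$. Hence $(1-1/s)^2W-\log s>T-4$, and Proposition 4 applies. □

## 5. INFERENCE

We now prove Theorem 1(b). If $N\le L$, exhaustive search suffices, so assume $N>L$. Real numbers are evaluated to polynomially many bits, and the resulting errors are absorbed in $O(1/L)$. Figure 1 outlines the procedure.

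```
input: M, profile a, relevance b, parameter L
for each coloring in the family of Section 5.1 do
    solve relaxation (7) for marginals z (skip if infeasible)
    give each node a tentative rank, by conditional expectations
    compute the keys (9) and rank the nodes by increasing key
output: the best teleport found
```

**Figure 1: Teleport selection by relaxing and sorting.**

### 5.1 The relaxation

We use color coding [2] for the top $L$ ranks. For $\chi:[N]\to[L]$, let $\mathcal Z_\chi$ be the set of doubly stochastic $N\times N$ matrices $z$ with $z_{ik}=0$ whenever $k\le L$ and $\chi(i)\ne k$. Here $i$ is a node and $k$ is a rank.

In time $2^{O(L)}\mathrm{poly}(N)$ one can list colorings such that every $L$-set is colored injectively by one of them [13]. Compose these with all permutations of $[L]$. For some resulting $\chi$, the permutation matrix of an optimal teleport lies in $\mathcal Z_\chi$.

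Following [12], give each row $j$ its own distribution $\mathcal D_j$ over vectors $(k_1,\dots,k_N)\in[N]^N$, subject to $\Pr[k_i=k]=z_{ik}$. We solve
$$\min_{z\in\mathcal Z_\chi,\ (\mathcal D_j)}\ \sum_j\mathbb E_{\mathcal D_j}\psi\Big(\sum_iM_{ji}a_{k_i}\Big)+\sum_{i,k}c_ia_kz_{ik}. \tag{7}$$
For the good coloring, the value is at most the optimal cost.

To solve (7) within $O(1/L)$, round each $M_{ji}a_k$ down to a grid of spacing $1/\mathrm{poly}(N,L)$. Make the grid fine enough that each value of $\psi$ changes by at most $1/(NL)$.

Represent $\mathcal D_j$ by a unit flow in a layered graph whose states are partial sums. An arc in layer $i$ specifies $k_i$, and the arcs specifying $k_i=k$ must carry total flow $z_{ik}$. Distributions give flows, and path decompositions of flows give distributions. This is a linear program of polynomial size.

### 5.2 The cost of independence

Fix a feasible solution of (7). Under $\mathcal D_j$, write
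$$w_i=a_{k_i},\qquad R_j=M_{jj}w_j,\qquad Y_j=\sum_{i\ne j}M_{ji}w_i .$$
The law of $w_i$ does not depend on $j$, and $\sum_i\mathbb Ew_i=1$. Let $S_j$ be distributed as $\sum_iM_{ji}w_i$ with the $w_i$ made independent. The cost of independence is
$$G=\sum_jG_j,\qquad G_j=\mathbb E\psi(S_j)-\mathbb E\psi(R_j+Y_j).$$

For arbitrarily dependent $V_i\ge0$ with sum $V$, we have
$$\prod_i\mathbb Ee^{-uV_i}\le e^{-\sum_i\mathbb E(1-e^{-uV_i})}\le e^{-\mathbb E(1-e^{-uV})}\le\mathbb Ee^{-uPV}. \tag{8}$$
The steps use $1-x\le e^{-x}$, subadditivity of $1-e^{-x}$, and Jensen's inequality. This is the exponential case of [12, Theorem 5.3].

**Proposition 5.** $G\le\gamma$.

*Proof.* Let $V=R_j+Y_j$. By (1) and (8), $\mathbb E\psi(S_j)\le\mathbb E\psi(PV)=\mathbb E\psi(V)+\gamma\,\mathbb EV$. These means sum to 1 over $j$. □

The next bound uses the diagonal. A node that reliably has large weight is costly for other walks to hit. Its own walks, however, cannot be scheduled to avoid other chosen nodes. The proof makes these two effects cancel.

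**Proposition 6.** $G\le\alpha(T+3)$.

*Proof.* Let $Q_i$ be the nondecreasing quantile function of $w_i$, and put
$$f_i=\int_0^1(1-u)Q_i(u)\,du=\frac12\int_0^\infty\Pr[w_i>v]^2\,dv .$$
Fix $j$, and drop it from $R_j,Y_j$. Extend the probability space of $\mathcal D_j$ by a uniform $U\in(0,1)$ with $w_j=Q_j(U)$. Any event $A$ has $\mathbb E[U\mathbf 1_A]\ge\Pr[A]^2/2$. Integrating over the events $\{w_i>v\}$ gives
$$\mathbb E[w_iU]\ge f_i\qquad\text{for every }i.$$

Let $U'$ be an independent uniform variable, and put $R'=M_{jj}Q_j(U')$. Apply (8) to the terms $i\ne j$ only. By (1), $\mathbb E\psi(S_j)\le\mathbb E\psi(R'+PY)$.

In what follows, expressions with a factor $Y$ are zero when $Y=0$. Convexity, the identity $\mathbb E[P\varphi(P)]=\mathbb E\varphi(P+1)$, and Jensen's inequality give
$$\mathbb E_P\psi(R'+PY)-\psi(R')\le\mathbb E_P\big[PY(1+\log(R'+PY))\big]\le Y\big(1+\log(R'+2Y)\big).$$
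Also $\psi(R+Y)-\psi(R)\ge Y\log(R+Y)$, and $R'$ has the law of $R$. Hence
$$G_j\le\mathbb E\Big[Y\Big(1+\log\frac{R'+2Y}{R+Y}\Big)\Big].$$

If $U'\le U$, the ratio is at most 2. Otherwise it is at most $2+R'/Y$, and we use $1+\log v\le\log\lambda+v/\lambda$ with
$$\lambda=\frac{e^{T(1+U/2)}}{1-U'}>2 .$$
In both cases the integrand is at most
$$2Y+\mathbf 1_{U'>U}\,Y\log\lambda+R'/\lambda .$$
For the middle term,
$$\int_U^1\log\lambda\,dU'\le T(1-U)(1+U/2)+1\le T+1-TU/2 .$$
For the last term, independence and $T^2e^T=4/\alpha$ give
$$\mathbb E[R'/\lambda]\le\frac{2e^{-T}}Tf_j=\frac{\alpha T}2f_j .$$
Using $\mathbb E[w_iU]\ge f_i$, we conclude that
$$G_j\le\sum_{i\ne j}M_{ji}\Big[(T+3)\,\mathbb Ew_i-\frac T2f_i\Big]+\frac{\alpha T}2f_j .$$
The bracket is nonnegative because $f_i\le\mathbb Ew_i$. Sum over $j$ and use $\sum_{j\ne i}M_{ji}\le\alpha$. The terms in $f$ cancel, leaving $\alpha(T+3)$. □

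### 5.3 Rounding to a ranked list

Independent ranks need not form a permutation. We repair them by one sort, using the variational step behind the Blahut–Arimoto algorithm [5].

**Proposition 7.** *Given $z\in\mathcal Z_\chi$, one can find in deterministic polynomial time a teleport $r$ with*
$$g(r)\le\sum_j\mathbb E\psi(S_j)+\sum_{i,k}c_ia_kz_{ik}+O(\log L/\sqrt L).$$

*Proof.* **Tentative ranks.** Independently for each $k\le L$, draw a *winner* $i$ with probability $z_{ik}$ and set $k_i=k$. Winners have different colors, so they are distinct. Every other node independently draws $k_i>L$ with probabilities proportional to $z_{ik}$. Then $\Pr[k_i=k]=z_{ik}$. Put $X_i=a_{k_i}$.

For nonnegative nondecreasing functions $\varphi_i$, we claim that
$$\mathbb E\prod_i\varphi_i(k_i)\le\prod_i\mathbb E\varphi_i(k_i).$$
It suffices to treat one color $k$. Let $u_i=\varphi_i(k)$, and let $v_i\ge u_i$ be the mean of $\varphi_i(k_i)$ when $i$ loses. If $i$ always wins, take $v_i=u_i$. If some $v_i=0$, both sides vanish. Otherwise, with $p_i=z_{ik}(1-u_i/v_i)\in[0,1]$, the claim reduces to the valid inequality $1-\sum_ip_i\le\prod_i(1-p_i)$.

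Taking $\varphi_i(k)=e^{-uM_{ji}a_k}$ and using (1) gives
$$\mathbb E\psi((MX)_j)\le\mathbb E\psi(S_j).$$
Let $I_l=\{i:k_i\le l\}$ and $\Delta_l=l-|I_l|$. The claim also shows that the indicators $\mathbf 1_{k_i>l}$ have nonpositive covariances. Thus $\mathbb E\Delta_l=0$ and $\mathbb E\Delta_l^2\le l$. For $l\le L$ we always have $\Delta_l=0$.

**Sorting.** Put $\bar c_i=c_i-H(M^i)$, and number the nodes so that $\bar c_1\le\dots\le\bar c_N$. Define
$$y_i=X_i+a_i/L,\qquad\theta_i=\bar c_i+\kappa_i(y), \tag{9}$$
with $\theta_i=\infty$ if $y_i=0$. At least $K$ keys are finite. Let $r$ give weight $a_l$ to the node with the $l$th smallest key $\theta_{(l)}$.

By (2), the function $\tilde g(x)=g(x)-\sum_i\psi(x_i)$ equals $\mathrm{ov}(x)+\bar c^\top x$. With the convention $0\cdot\infty=0$, Proposition 2(ii) gives
$$\tilde g(r)\le\theta^\top r,\qquad\theta^\top X\le\tilde g(X)+1/L .$$

From now on, sums over $l$ stop at $K$. Let $d_l=a_l-a_{l+1}$, so that $X=\sum_ld_l\mathbf 1_{I_l}$ and $\sum_lld_l=1$. The $l$ nodes with smallest keys minimize $\sum_{i\in I}(\theta_i-\theta_{(l)})$ over all sets $I$. Comparing them with $I_l$ gives
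$$\theta^\top r\le\theta^\top X+\sum_ld_l\Delta_l\theta_{(l)} .$$

Put $A=\sum_ld_l|\Delta_l|$ and $\lambda_l=\log(eL/a_l)\ge2$. We have $\log\|y\|_1\le A+1/L$, and nodes $1,\dots,l$ have $y_i\ge a_l/L$. So Proposition 2(i) gives
$$\bar c_l\le\theta_{(l)}\le\bar c_l+\lambda_l+A .$$
Next, $|\Delta_l|\le\frac12(\sqrt l+\Delta_l^2/\sqrt l)$. Since $\sum_ld_l\sqrt l\le1$, Cauchy–Schwarz gives $A^2\le\sum_ld_l\Delta_l^2/\sqrt l$. Combining these bounds,
$$\tilde g(r)\le\tilde g(X)+\frac1L+\sum_ld_l\bar c_l\Delta_l+\sum_{l>L}d_l\lambda_l\Big(\sqrt l+\frac{\Delta_l^2}{\sqrt l}\Big). \tag{10}$$

**Expected error.** The first sum in (10) has mean zero. The second has mean at most $2\sum_{l>L}m_l\lambda_l/\sqrt l$, where the numbers $m_l=ld_l$ sum to 1. We have $a_l\ge m_l/l$ and $m\log(1/m)\le2m\log l+l^{-2}$. Therefore
$$\sum_{l>L}\frac{m_l\lambda_l}{\sqrt l}\le\sum_{l>L}\Big(m_l\frac{1+4\log l}{\sqrt l}+l^{-5/2}\Big)=O\Big(\frac{\log L}{\sqrt L}\Big).$$
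Finally, $\mathbb E\sum_i\psi(X_i)=\sum_k\psi(a_k)=\sum_i\psi(r_i)$. So (10) gives the required bound in expectation.

**Derandomization.** On the right side of (10), replace the terms $\psi((MX)_j)$ by their grid versions from Section 5.1. This changes it by $O(1/L)$. Fix the winners one at a time, and then the other ranks, always minimizing its conditional expectation.

These expectations are computable in polynomial time. The grid version of $(MX)_j$ is a sum over independent colors, and each color contributes a mixture of at most $N$ convolutions. All other terms expand into functions of at most two ranks. □

*Proof of Theorem 1(b).* Consider the good coloring. By Proposition 7, the cost of its teleport exceeds the value of (7) by at most $G+O(\log L/\sqrt L)$. That value is at most the optimal cost, and Propositions 5 and 6 bound $G$. There are $2^{O(L\log L)}\mathrm{poly}(N)$ colorings, each handled in polynomial time. □

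## 6. CONCLUSION

Assuming $\mathrm P\ne\mathrm{NP}$, the additive threshold of GCD inference is $\Theta(\alpha\log(e/\alpha))$. It tends to $\gamma$ as $\alpha\to1$. For small $\alpha$ it equals $\alpha(\log\frac1\alpha-2\log\log\frac1\alpha)$ up to $O(\alpha)$, and is governed by walks that run into listed items.

We have not determined the exact threshold at any fixed $\alpha$. At $\alpha=0.85$, for example, our bounds place it between 0.487 and 0.574 nats. The hard instances use directed graphs and long lists, and the algorithm is not designed for speed. Undirected graphs and faster inference remain open.
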